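# Per-User Mistake Bounds for Online Binary Matrix Completion and a Tight Computational Gap

Claude

*Autonomous unpublished manuscript*

**Abstract:** In online binary matrix completion (OBMC), the rows of an $m\times n$ matrix can be viewed as users who classify items with margin $\gamma$ in a common, unknown feature space. The log-determinant algorithm makes $O((m+n)/\gamma^2)$ mistakes. For $m\ge n$, the average user therefore pays $O(1/\gamma^2)$, as if the features were known. We ask whether individual users can be promised the same, and determine the best mistake bound that holds for all but a $\delta$ fraction of them. For $n\le\delta m$, it is $\Theta(1/\gamma^2+\ln(1/\delta))$ when computation is unrestricted. In polynomial time, it is $\Theta(\ln(1/\delta)/\gamma^2)$, where the lower bound holds for all fixed $\gamma\le 1/3$ and $\delta\le 1/6$ under the standard noisy $k$-XOR assumption. Thus, efficiency is free for the average user but turns a sum into a product in the tail. Our polynomial-time algorithm uses side information and extends the known total mistake bound to all sets of users simultaneously. We also show that the gap disappears when users are served one at a time, which gives per-user generalization bounds.

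**Keywords:** online binary matrix completion; log-determinant; side information; per-user mistake bound; computational–statistical gap

**MSC:** 68W27; 68Q32; 68Q17

## 1. Introduction

Online binary matrix completion (OBMC) is a repeated game on $m$ users and $n$ items. In round $t$, the environment names a pair $(i_t,j_t)$, the algorithm guesses whether user $i_t$ likes item $j_t$, and the label $y_t\in\{-1,1\}$ is revealed. In the realizable case, there are unit vectors $\boldsymbol P_i$ and $\boldsymbol Q_j$ with $y_t\langle \boldsymbol P_{i_t},\boldsymbol Q_{j_t}\rangle\ge\gamma$ for all $t$. Each user is then a linear classifier over item features that the algorithm cannot see.

Herbster et al. [1,2] obtained mistake bounds for OBMC with the entropic regularizer, which Hazan et al. [3] had used for online matrix prediction. Building on the log-determinant regularizer of [4,5], Liu, Moridomi, Hatano and Takimoto [6] removed a logarithmic factor from these bounds. Their polynomial-time algorithm makes $O(\mathcal D/\gamma^2)$ mistakes, where the quasi-dimension $\mathcal D$ measures the quality of the side information. Without side information, $\mathcal D=m+n$. For $m\ge n$, they conclude that their algorithm is comparable to $m$ separate support vector machines running on the best features [6, Section 5].

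That comparison concerns a sum over users. If the features were really known, the Perceptron [7] would guarantee at most $1/\gamma^2$ mistakes to *every* user. The total bound, in contrast, allows a $\delta$ fraction of the users to suffer $1/(\delta\gamma^2)$ mistakes each. We therefore ask:

> When the features are unknown, what mistake bound can be promised to all but a $\delta$ fraction of the users?

For $n\le\delta m$, the answer is as follows.

| Setting | Bound for all but a $\delta$ fraction of the users |
|---|---|
| Features known [7] | $\gamma^{-2}$ |
| Features unknown, implied by [6] | $O(\gamma^{-2}/\delta)$ |
| Features unknown, unrestricted time (this paper) | $\Theta(\gamma^{-2}+\ln(1/\delta))$ |
| Features unknown, polynomial time (this paper) | $\Theta(\gamma^{-2}\cdot\ln(1/\delta))$, with a conditional lower bound |

The closest earlier work on guarantees for sets of users is Christiano's collaborative prediction with expert advice [8]. He introduces a specialist [9] for each set of users and pays a term for the entropy of the set. He makes this efficient for an explicit list of experts and leaves convex decision sets open. Our unrestricted algorithm is an instance of his reduction. Our main theorem shows that, for OBMC, no efficient algorithm matches its mistake bound.

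Bergam et al. [10] prove information-theoretic costs of group-wise guarantees in transductive and statistical learning. Pentina and Ben-David [11] bound the average error over tasks that share an unknown kernel, and Bairaktari et al. [12] prove computational separations for batch multitask learning. The idea of using a learner to distinguish structured constraints from random ones is standard [13,14]. The new ingredient in our reduction is a hierarchy of sign symmetries, which makes an efficient learner pay $\Omega(\ln(1/\delta))$ times for the same $\Theta(1/\gamma^2)$ bits of a user's classifier.

Our contributions are the following.

1. We give a polynomial-time algorithm with a mistake bound for every set of users. It allows side information and hinge loss, and it implies the total bound of [6] up to constants (Theorem 1).
2. We determine the optimal per-user bound for unrestricted algorithms, including its dependence on $m$ and $n$ (Theorems 2 and 3).
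3. As our main result, we prove that the product $\gamma^{-2}\ln(1/\delta)$ is optimal in polynomial time if noisy $k$-XOR is hard (Theorem 4). This holds for randomized algorithms and an oblivious environment.
4. We show that the cost comes from returning users. If each user visits once, then all but $n$ users make $O(1/\gamma^2)$ mistakes, however large $m$ is (Theorem 5).

Section 2 fixes the notation. Section 3 presents the algorithms, and Section 4 proves the lower bounds. Section 5 treats users with few visits and the batch setting. Appendix A proves the version of the log-determinant bound that we use.

## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$, $\boldsymbol E$ for the identity matrix, $\boldsymbol e_j$ for a standard basis vector, and $\boldsymbol P_i$ for the $i$-th row of $\boldsymbol P$. The margin $\gamma\in(0,1]$ is known to the algorithm. The hinge loss is $h_\gamma(z)=\max\{0,1-z/\gamma\}$, and we put
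$$\kappa=10/\gamma^2 .$$

### 2.1. The Problem Statement

The side information consists of positive definite matrices $\boldsymbol M\in\mathbb R^{m\times m}$ and $\boldsymbol N\in\mathbb R^{n\times n}$. Let $\alpha_{\boldsymbol M}=\max_i(\boldsymbol M^{-1})_{i,i}$ and $\alpha_{\boldsymbol N}=\max_j(\boldsymbol N^{-1})_{j,j}$. The algorithm is given estimates $\mathcal D_{\rm r},\mathcal D_{\rm c}>0$ for the row and column parts of the quasi-dimension. A *comparator* is a pair $(\boldsymbol P,\boldsymbol Q)$ of matrices with unit rows, of any common dimension, such that
$$\alpha_{\boldsymbol M}\mathrm{Tr}(\boldsymbol P^\top\boldsymbol M\boldsymbol P)\le\mathcal D_{\rm r},\qquad \alpha_{\boldsymbol N}\mathrm{Tr}(\boldsymbol Q^\top\boldsymbol N\boldsymbol Q)\le\mathcal D_{\rm c}.$$
The side information is *vacuous* if $\boldsymbol M$ and $\boldsymbol N$ are identity matrices, $\mathcal D_{\rm r}=m$ and $\mathcal D_{\rm c}=n$.

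For a sequence $\mathcal S=((i_t,j_t,y_t))_{t=1}^T$ and a fixed comparator, let
$$\mathrm{hloss}(\mathcal S)=\sum_t h_\gamma(y_t\langle\boldsymbol P_{i_t},\boldsymbol Q_{j_t}\rangle).$$
The sequence is *realizable* if this sum vanishes for some comparator. Let $M_i$ be the number of mistakes in the rounds of user $i$, and let $M(I)=\sum_{i\in I}M_i$ for $I\subseteq[m]$.

**Definition 1.** *For vacuous side information, $\mathrm{Tail}_{\mathcal A}(m,n,\gamma,\delta)$ is the least integer $x$ such that the algorithm $\mathcal A$ satisfies $\mathbb E|\{i:M_i>x\}|<\delta m$ on every realizable sequence. The expectation is over the random choices of $\mathcal A$, if any.*

We bound this quantity in two ways.

- **(U)** If $\mathcal A$ is deterministic and always satisfies $M(I)\le x|I|$ for sets of size $\lceil\delta m\rceil$, then $\mathrm{Tail}_{\mathcal A}\le x$. To see this, let $I$ consist of the users with the most mistakes.
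- **(L)** If some distribution on realizable sequences gives $\mathbb E|\{i:M_i\ge x\}|\ge\delta m$, then $\mathrm{Tail}_{\mathcal A}\ge x$.

### 2.2. The Log-Determinant Learner and a Naive Bound

As in [6], let $\boldsymbol\Gamma$ be the block diagonal matrix with blocks $\sqrt{\alpha_{\boldsymbol M}\boldsymbol M}$ and $\sqrt{\alpha_{\boldsymbol N}\boldsymbol N}$. We move the $\boldsymbol\Gamma$-trace norm from the decision set into the regularizer:
$$\mathcal K=\{\boldsymbol W\succeq0: \boldsymbol W_{u,u}\le1\text{ for all }u\in[m+n]\},\qquad R(\boldsymbol W)=\mathrm{Tr}(\boldsymbol{\Gamma W\Gamma})-\ln\det(\boldsymbol{\Gamma W\Gamma}+\boldsymbol E).$$
Let $\eta=\gamma/5$. The learner $\mathcal B(\boldsymbol M,\boldsymbol N)$ stores the list of examples on which it has erred. It computes a point $\boldsymbol W\in\mathcal K$ that maximizes
$$F(\boldsymbol W)=\eta\sum_{(i,j,y)\text{ in the list}}y\,\boldsymbol W_{i,m+j}-R(\boldsymbol W)$$
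to within $\eta^2/32$, and predicts $\mathrm{sgn}(\boldsymbol W_{i_t,m+j_t})$. This is a convex program, so each round takes polynomial time. The next lemma is a variant of [6, Theorem 4], proved in Appendix A.

**Lemma 1.** *For every sequence and all $\boldsymbol P,\boldsymbol Q$ with rows of norm at most one, $\mathcal B(\boldsymbol M,\boldsymbol N)$ makes at most*
$$\kappa\left(\alpha_{\boldsymbol M}\mathrm{Tr}(\boldsymbol P^\top\boldsymbol M\boldsymbol P)+\alpha_{\boldsymbol N}\mathrm{Tr}(\boldsymbol Q^\top\boldsymbol N\boldsymbol Q)\right)+2\,\mathrm{hloss}(\mathcal S)$$
*mistakes.*

We may replace the rows of absent users by zero. Hence, on a sequence $\mathcal S'$ involving only $r$ users, the learner $\mathcal B(\boldsymbol E,\boldsymbol N)$ makes at most
$$\kappa(r+\mathcal D_{\rm c})+2\,\mathrm{hloss}(\mathcal S')\tag{1}$$
mistakes. It does not need to know $r$.

Bounding $M(I)$ by the total number of mistakes gives $\mathrm{Tail}_{\mathcal B}\le\kappa(m+n)/(\delta m)$. The next section improves the dependence on $\delta$ exponentially when $n\le\delta m$.

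## 3. Algorithms with Per-User Mistake Bounds

### 3.1. A Polynomial-Time Algorithm

We run several copies of the log-determinant learner and move a user to the next copy after a fixed number of mistakes. The analysis resembles the layering argument from online load balancing [15].

**Algorithm 1** (Layered log-determinant learner).

1. Set $B=\lceil2\kappa\rceil$ and $L=\max\{0,\lceil\log_2(\mathcal D_{\rm r}/\mathcal D_{\rm c})\rceil\}$.
2. Start a copy $\mathcal B_0$ of $\mathcal B(\boldsymbol M,\boldsymbol N)$ and copies $\mathcal B_1,\dots,\mathcal B_L$ of $\mathcal B(\boldsymbol E,\boldsymbol N)$.
3. In round $t$, let $\ell=\min\{L,\lfloor M_{i_t}/B\rfloor\}$, where $M_{i_t}$ counts the mistakes so far. Predict with $\mathcal B_\ell$, and pass the label to $\mathcal B_\ell$ only.

**Theorem 1.** *For every sequence, every comparator and every nonempty $I\subseteq[m]$, Algorithm 1 satisfies*
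$$M(I)\le\frac{30}{\gamma^2}\left(2|I|\log_2\Big(1+\frac{\mathcal D_{\rm r}}{|I|}\Big)+\mathcal D_{\rm c}\right)+4\,\mathrm{hloss}(\mathcal S).$$
*In particular,*
$$\mathrm{Tail}(m,n,\gamma,\delta)\le\frac{30}{\gamma^2}\left(2\log_2\Big(1+\frac1\delta\Big)+\frac n{\delta m}\right).\tag{2}$$

Since $|I|\ln(1+\mathcal D_{\rm r}/|I|)\le\mathcal D_{\rm r}$, the case $I=[m]$ recovers the bound of [6] up to constants.

**Proof.** Let $A_\ell$ be the number of mistakes of $\mathcal B_\ell$, and let $H_\ell$ be the hinge loss of the comparator on its rounds. Lemma 1 gives $A_0\le\kappa(\mathcal D_{\rm r}+\mathcal D_{\rm c})+2H_0$.

For $\ell\ge1$, each user served by $\mathcal B_\ell$ has caused $B\ge2\kappa$ mistakes of $\mathcal B_{\ell-1}$. There are at most $A_{\ell-1}/(2\kappa)$ such users, so (1) gives
$$A_\ell\le A_{\ell-1}/2+\kappa\mathcal D_{\rm c}+2H_\ell .$$
By induction,
$$A_\ell\le\kappa2^{-\ell}\mathcal D_{\rm r}+2\kappa\mathcal D_{\rm c}+G_\ell,\qquad\text{where } G_\ell=2\sum_{r\le\ell}2^{r-\ell}H_r .$$
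Note that $\sum_\ell G_\ell\le4\,\mathrm{hloss}(\mathcal S)$.

By the choice of $L$, we have $\mathcal D_{\rm c}\le2^{-\ell}\mathcal D_{\rm r}$ for $\ell<L$, and $2^{-L}\mathcal D_{\rm r}\le\mathcal D_{\rm c}$. Moreover, each user causes at most $B\le3\kappa$ mistakes in each copy other than the last. Therefore,
$$M(I)\le3\kappa\sum_{\ell<L}\min\{|I|,2^{-\ell}\mathcal D_{\rm r}\}+3\kappa\mathcal D_{\rm c}+4\,\mathrm{hloss}(\mathcal S).$$

It remains to check that $\sum_{\ell\ge0}\min\{1,2^{-\ell}x\}\le2\log_2(1+x)$ for $x=\mathcal D_{\rm r}/|I|$. If $x\le1$, the sum is $2x$, and the inequality follows from concavity. If $x>1$, put $\theta=\lceil\log_2x\rceil-\log_2x\in[0,1)$. The sum is then
$$\log_2x+\theta+2^{1-\theta}\le\log_2(4x)\le2\log_2(1+x).$$
Finally, (2) follows from (U). □

### 3.2. An Algorithm with Unrestricted Running Time

The next algorithm applies the specialist construction of [8,9] to the log-determinant learner.

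**Algorithm 2** (Vote over all sets of users).

1. For each nonempty $I\subseteq[m]$, run a copy $\mathcal B_I$ of $\mathcal B(\boldsymbol E,\boldsymbol N)$ on the subsequence $\mathcal S_I$ of rounds with $i_t\in I$. Give it the initial weight $\pi_I=2^{-|I|}\binom m{|I|}^{-1}$.
2. In round $t$, predict the weighted majority vote of the copies with $i_t\in I$.
3. If the vote is wrong, multiply the weights of the wrong voters by $1/2$ and those of the correct voters by $3/2$.

**Theorem 2.** *For every sequence, every comparator and every nonempty $I\subseteq[m]$, Algorithm 2 satisfies*
$$M(I)\le\frac{30}{\gamma^2}(|I|+\mathcal D_{\rm c})+3|I|\ln\frac{2em}{|I|}+6\,\mathrm{hloss}(\mathcal S_I).$$

**Proof.** The initial weights sum to at most one. An update cannot increase the sum, because the wrong voters weigh at least as much as the correct ones.

The weight of $\mathcal B_I$ is updated $M(I)$ times. If $\mathcal B_I$ makes $A_I$ mistakes, then $\pi_I(3/2)^{M(I)}3^{-A_I}\le1$. Thus $M(I)\le3A_I+3\ln(1/\pi_I)$. Now apply (1) and $\binom m{|I|}\le(em/|I|)^{|I|}$. □

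## 4. Lower Bounds

Throughout this section, the side information is vacuous.

### 4.1. The Optimal Bound for Unrestricted Algorithms

The following lemma lets the environment give each user $d$ arbitrary labels, at the cost of a constant factor in the margin.

**Lemma 2.** *Let $d\ge1$ be an integer with $9d\gamma^2\le1$. Suppose that each item $j$ has a color $b(j)\in[d]$ and a sign $c_j$, and that each user $i$ has signs $\boldsymbol s_i\in\{-1,1\}^d$. Consider a sequence without repeated entries, with labels $y_{ij}$. If, for each user $i$, all but at most $d$ labels satisfy*
$$y_{ij}=\boldsymbol s_i(b(j))\,c_j,\tag{3}$$
*then the sequence is realizable.*

**Proof.** Let $J_i$ be the set of items on which user $i$ violates (3). In $\mathbb R^d\oplus\mathbb R^n\oplus\mathbb R$, set
$$\boldsymbol Q_j=\Big(\frac{c_j\boldsymbol e_{b(j)}}{\sqrt3},\ \sqrt{\tfrac23}\,\boldsymbol e_j,\ 0\Big),\qquad \boldsymbol P_i=\Big(\frac{\boldsymbol s_i}{\sqrt{3d}},\ \sqrt{\tfrac2{3d}}\sum_{j\in J_i}y_{ij}\boldsymbol e_j,\ z_i\Big).$$
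Since $|J_i|\le d$, we can choose $z_i$ so that $\|\boldsymbol P_i\|=1$. The value of $y_{ij}\langle\boldsymbol P_i,\boldsymbol Q_j\rangle$ is $1/(3\sqrt d)$ if (3) holds, and $(2-1)/(3\sqrt d)$ otherwise. In both cases it is at least $\gamma$. □

**Theorem 3.** *For $\gamma\le1/3$ and $1/m\le\delta\le1/6$,*
$$\min_{\mathcal A}\mathrm{Tail}_{\mathcal A}(m,n,\gamma,\delta)=\Theta\left(\min\Big\{n,\ \frac1{\gamma^2}+\ln\frac1\delta+\frac n{\gamma^2\delta m}\Big\}\right),$$
*with universal constants. The minimum may be taken over deterministic or over randomized algorithms.*

**Proof.** Memorizing the revealed entries gives $M_i\le n$. The other upper bound follows from Theorem 2 and (U). For the lower bound, we apply (L) to three distributions.

*The margin term.* Let $r=\min\{n,\lfloor\gamma^{-2}\rfloor\}$. Present the first $r$ items to every user, with independent uniform labels. The vectors $\boldsymbol Q_j=\boldsymbol e_j$ and $\boldsymbol P_i=r^{-1/2}\sum_{j\le r}y_{ij}\boldsymbol e_j$ realize these labels. Each user makes at least $r/2$ mistakes with probability at least $1/2$. Hence $\mathrm{Tail}_{\mathcal A}\ge r/2$, and in particular $\mathrm{Tail}_{\mathcal A}\ge1$.

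*The item term.* Take $K=\lceil2\delta m\rceil\le3\delta m$ users, and let $r=\min\{K,\lfloor\gamma^{-2}\rfloor\}$. Assign each item to $r$ of these users in cyclic order, again with independent uniform labels. This is realizable by the previous construction with users and items exchanged. Each of the $K$ users sees at least $\lfloor nr/K\rfloor$ items, so $\mathrm{Tail}_{\mathcal A}\ge\lfloor nr/K\rfloor/2$. Together with $\mathrm{Tail}_{\mathcal A}\ge1$, this gives $\Omega(\min\{n,n/(\gamma^2\delta m)\})$.

*The logarithmic term.* Let $L=\min\{n,\lfloor\log_4(1/\delta)\rfloor\}$. Initially, all users are active. In phase $\ell\in[L]$, present item $\ell$ to every active user with an independent uniform label. Then draw an independent uniform sign $c_\ell$, and deactivate the users whose label differs from $c_\ell$. Lemma 2 applies with $d=1$ and $\boldsymbol s_i=1$.

Given the earlier phases, an active user both errs and stays active with probability $1/4$. In expectation, at least $4^{-L}m\ge\delta m$ users therefore make $L$ mistakes, and $\mathrm{Tail}_{\mathcal A}\ge L$.

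The largest of the three bounds has the claimed order. □

### 4.2. The Optimal Bound for Polynomial-Time Algorithms

An instance of *noisy $k$-XOR* on $N$ variables is a list of equations $(\sigma,y)$, where the sets $\sigma$ are independent uniform $k$-subsets of $[N]$. In a *null* instance, the signs $y$ are independent and uniform. In a *planted* instance, a uniform $\boldsymbol x\in\{-1,1\}^N$ is drawn once, and $y=\xi\prod_{v\in\sigma}x_v$. Here each equation has its own independent noise $\xi\in\{-1,1\}$, which equals $-1$ with probability $\nu$.

**Assumption 1** (Noisy $k$-XOR). *Fix any $k\ge3$, $\nu\in(0,1/2)$ and $\varepsilon>0$. With $\lfloor N^{k/2-\varepsilon}\rfloor$ equations, the acceptance probabilities of every randomized polynomial-time algorithm on planted and null instances differ by $o(1)$ as $N\to\infty$.*

Assumptions of this kind go back to Feige [16] and Alekhnovich [17]. The threshold $N^{k/2}$ is supported by sum-of-squares lower bounds [18]; see [19] for a recent account.

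**Theorem 4** (Main Theorem). *Suppose that Assumption 1 holds, and fix $\gamma\in(0,1/3]$ and $\delta\in(0,1/6]$. Let $\mathcal A$ be a randomized algorithm that runs in time polynomial in $m$, $n$ and $T$, where the polynomial may depend on $\gamma$ and $\delta$. Then there is a sequence of sizes with $m\to\infty$ and $n=o(m)$ on which*
$$\mathrm{Tail}_{\mathcal A}(m,n,\gamma,\delta)\ge\frac{\ln(1/\delta)}{500\,\gamma^2}.$$

This matches (2) up to a universal constant. On the same sizes, Algorithm 2 eventually achieves $60/\gamma^2+3\ln(2e/\delta)$. Some complexity assumption is needed: Algorithm 2 can be run in polynomial space, so the conclusion of Theorem 4 implies $\mathrm P\ne\mathrm{PSPACE}$.

The theorem follows from the next proposition, which we prove in Section 4.3.

**Proposition 1** (Main proposition). *Suppose that Assumption 1 holds. Fix integers $d\ge20$ and $L\ge1$, and suppose that $9d\gamma^2\le1$. For each integer $q\ge2$, there is a distribution on realizable sequences with $m=q^{3dL+1}$ and $n=Ldm/q$ such that every polynomial-time algorithm satisfies*
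$$\frac1m\,\mathbb E\,\big|\{i:M_i\ge Ld/8\}\big|\ \ge\ \frac59\Big(\frac38\Big)^L-o(1)\qquad(q\to\infty).$$

**Proof of Theorem 4.** Let $d=\lfloor1/(9\gamma^2)\rfloor$. If $d<20$, then $\gamma^{-2}<180$. The third construction in the proof of Theorem 3, with $n=\lfloor\log_4(1/\delta)\rfloor$, gives
$$\mathrm{Tail}_{\mathcal A}\ge\frac{\ln(1/\delta)}{2\ln4}\ge\frac{\ln(1/\delta)}{500\gamma^2}.$$

If $d\ge20$, then $d\ge1/(10\gamma^2)$. Take $L=\lfloor\log_6(1/\delta)\rfloor\ge\ln(1/\delta)/4$. Since
$$\tfrac59\left(\tfrac38\right)^L\ge\left(\tfrac5{24}\right)^L>6^{-L}\ge\delta,$$
Proposition 1 and (L) give $\mathrm{Tail}_{\mathcal A}\ge Ld/8\ge\ln(1/\delta)/(320\gamma^2)$ for all large $q$. □

### 4.3. Reduction from Noisy XOR to OBMC

We first describe the idea. The environment plays $L$ phases. In each phase, every active user receives $d$ labels that look random. For a constant fraction of the users, all $d$ labels obey (3). The other users are dropped, which Lemma 2 permits.

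The difficulty is that a user has only $d$ signs to hide, and these must serve in all $L$ phases. We use a symmetry of (3). If a block of users has its own items, then flipping all signs of color $b$ in the block, for both users and items, changes no label. When many blocks begin to share new items, their relative flips are new unknowns. We embed the secret of a fresh XOR instance into these flips and into the signs of the new items.

**Batches of equations.** Fix $w\ge3d$, and consider XOR instances with
$$k=2w+3,\qquad N=kq,\qquad\nu=\frac1{4d},\qquad\varepsilon=\frac14 .$$
Split the variables into $k$ parts of size $q$. A set $\sigma$ that meets every part once can be written as a triple $(a,u,j)\in[q]^w\times[q]^3\times[q]^w$. A *batch* is a list of $d$ such equations with a common first component,
$$((a,u_b,j_b),y_b),\qquad b\in[d].$$
Its *type* is $U=(u_1,\dots,u_d)$. There are $q^{3d}$ types.

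**Lemma 3.** *There is a polynomial-time procedure that reads only the sets $\sigma$ and, with probability $1-o(1)$, selects $q^{w+1-3d}$ batches of every type, using no equation twice. Otherwise, it reports failure.*

**Proof.** There are $\lfloor(kq)^{w+5/4}\rfloor$ equations, and each meets every part once with probability at least $k!/k^k$. With probability $1-o(1)$, at least $3dq^{w+1}$ of them do so. Conditional on which ones do, their triples are independent and uniform.

For each $a$, cut the equations with first component $a$ into consecutive groups of $d$, discarding the remainder. This yields at least $3q^{w+1}-q^w\ge2q^{w+1}$ batches. The grouping depends only on the first components, so the types of the batches are independent and uniform.

Each type thus has expected count at least $2q^{w+1-3d}\ge2q$. By the Chernoff bound, the probability that some type occurs fewer than $q^{w+1-3d}$ times is at most $q^{3d}e^{-q/4}=o(1)$. Otherwise, we keep the first $q^{w+1-3d}$ batches of each type. □

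In a planted instance, the signs of a batch have the form
$$y_b=\xi_b\,X(a)\,Y(u_b)\,Z(j_b),\tag{4}$$
where $X$, $Y$ and $Z$ are the products of the variables indexed by their arguments. Call the batch *clean* if $X(a)=\xi_1=\dots=\xi_d=1$. The selection in Lemma 3 is independent of $\boldsymbol x$ and of the noise. Hence, given the sets $\sigma$, each selected batch is clean with probability
$$p=\tfrac12(1-\nu)^d\ge\tfrac38 .\tag{5}$$

**The environment.** Arrange the users in a hierarchy. A level-$0$ block consists of $q$ users. For $\ell\in[L]$, a level-$\ell$ block is the union of $q^{3d}$ blocks of level $\ell-1$. These are called its *children* and are indexed by the types $U$. There is one block of level $L$, so $m=q^{3dL+1}$.

For a level-$\ell$ block with $\ell\ge1$, put $w=3d\ell$. The block has $q^{w+1}$ users, and each child has $q^{w+1-3d}$. The block owns $dq^w$ items $(b,j)\in[d]\times[q]^w$, where $(b,j)$ has color $b$. Each level therefore owns $dm/q$ items, and $n=Ldm/q$.

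Initially, every user is active and has $\boldsymbol s_i=(1,\dots,1)$. In phase $\ell=1,\dots,L$, the environment processes the level-$\ell$ blocks in a fixed order, each as follows.

1. **Draw.** Draw a fresh planted instance with $k=2w+3$, and apply Lemma 3. On failure, deactivate all users of the block, give its items the sign $1$, and go to the next block. Otherwise, match the users of each child $U$, active or not, with the batches of type $U$ in a fixed order.
2. **Ask.** For each active user $i$ in turn, and for $b=1,\dots,d$, present the item $(b,j_b)$ with label $\boldsymbol s_i(b)\,y_b$. Here $j_b$ and $y_b$ come from the batch of $i$.
3. **Drop.** Deactivate the users whose batch is not clean.
4. **Flip.** For each child $U=(u_1,\dots,u_d)$ and each color $b$, multiply the following signs by $Y(u_b)$: the sign $\boldsymbol s_i(b)$ of every user in the child, and the sign of every color-$b$ item owned by the child or its descendants. Give each item $(b,j)$ of the current block the sign $Z(j)$.

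The environment ignores the predictions of the algorithm. It runs in time polynomial in $q$ and produces at most $Ldm$ rounds.

**Lemma 4.** *Every sequence produced by the environment is realizable.*

**Proof.** Suppose that an active user $i$ receives a clean batch. Let $\boldsymbol s_i$ and $\boldsymbol s'_i$ be the signs of $i$ before and after Step 4. The batch has the type of the child containing $i$, so $\boldsymbol s'_i(b)=\boldsymbol s_i(b)Y(u_b)$. By (4), the label of item $(b,j_b)$ is
$$\boldsymbol s_i(b)\,Y(u_b)\,Z(j_b)=\boldsymbol s'_i(b)\,c_{(b,j_b)} .$$
Thus (3) holds for this entry once the block has been processed.

Every later flip affects both signs on the right-hand side or neither, because the user and the item belong to the same block. Hence (3) still holds at the end.

A user is asked with an unclean batch at most once, and so has at most $d$ exceptional labels. No entry is repeated, so Lemma 2 applies. □

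**Proof of Proposition 1.** Let $i$ be a uniformly random user, independent of everything else. Define two events for each phase $\ell$.

- $C_\ell$: Step 1 succeeds in the level-$\ell$ block of $i$, and the batch matched with $i$ is clean. This is defined whether or not $i$ is active.
- $F_\ell$: user $i$ is asked in phase $\ell$, and the algorithm makes fewer than $d/4$ mistakes in these $d$ rounds.

Given $i$, the event $C_\ell$ depends only on a fresh instance. By Lemma 3 and (5), its probability is $p+o(1)$, with the same value for every $i$. Thus $C_\ell$ is independent of $i$ and of all earlier phases. We claim that
$$\Pr[F_\ell]\le p^{\ell-1}e^{-d/8}+o(1).\tag{6}$$

To prove the claim, consider the following test for an XOR instance with $k=6d\ell+3$ and $N=kq$. Choose $i$ at random. Simulate the algorithm and the environment, with self-generated planted instances, until the level-$\ell$ block of $i$ is reached. Carry out Steps 1 and 2 for that block with the given instance, and accept if $F_\ell$ occurs. These two steps use neither the secret nor the noise of the given instance, so the test runs in polynomial time.

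On a planted instance, the simulation is exact, and the test accepts with probability $\Pr[F_\ell]$.

On a null instance, user $i$ is asked only if $C_1,\dots,C_{\ell-1}$ occur, which has probability $p^{\ell-1}+o(1)$. No equation is used twice, so each of the $d$ labels is uniform and independent of everything the algorithm has seen. The number of mistakes is therefore binomial with parameters $d$ and $1/2$. By Hoeffding's inequality, it is below $d/4$ with probability at most $e^{-d/8}$. Assumption 1 now gives (6).

Let $C=C_1\cap\dots\cap C_L$, so that $\Pr[C]=p^L+o(1)$. The events $C_{\ell+1},\dots,C_L$ are jointly independent of $F_\ell$. Since $e^{-d/8}<1/12$ and $p\ge3/8$,
$$\Pr[C\cap F_\ell]\le\Pr[F_\ell]\prod_{r>\ell}\Pr[C_r]\le p^{L-1}e^{-d/8}+o(1)\le\tfrac29p^L+o(1).$$
By Markov's inequality, the probability that $C$ occurs together with at least $L/2$ of the events $F_\ell$ is at most $\frac49p^L+o(1)$.

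On the rest of $C$, user $i$ is asked in every phase and suffers at least $d/4$ mistakes in more than half of the phases. Hence
$$\Pr[M_i\ge Ld/8]\ge\tfrac59p^L-o(1).$$
Together with (5) and Lemma 4, this proves the proposition. □

## 5. Connection to a Batch Setting

The lower bounds involving $\ln(1/\delta)$ use users who leave and come back. We now show that this is necessary. General side information is allowed again.

A *visit* is a maximal run of consecutive rounds with the same user. As in lifelong learning [20], we change the shared representation only after it has performed badly.

**Algorithm 3** (Learning from difficult visits). Run $\mathcal B(\boldsymbol E,\boldsymbol N)$. Whenever a visit ends with at most $2\kappa$ mistakes, delete those mistakes from the list before making the next prediction.

**Theorem 5.** *On a realizable sequence, Algorithm 3 makes more than $20/\gamma^2$ mistakes in fewer than $\mathcal D_{\rm c}$ visits. If every user has at most $v$ visits, then $M_i\le20v/\gamma^2$ for all users, with fewer than $\mathcal D_{\rm c}$ exceptions.*

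**Proof.** Suppose that $r\ge1$ visits have more than $2\kappa$ mistakes. The other visits leave no trace in the list, so these $r$ visits form a run of $\mathcal B(\boldsymbol E,\boldsymbol N)$ on at most $r$ users. By (1), $2\kappa r<\kappa(r+\mathcal D_{\rm c})$, that is, $r<\mathcal D_{\rm c}$. □

**Remark 1.** The two constructions used for Theorem 4 give each user at most one visit per phase, and they can be run with any smaller number of phases. Hence, under Assumption 1 and in the regime of Theorem 4, the optimal polynomial-time bound with at most $v$ visits per user is $\Theta(\gamma^{-2}\min\{v,\ln(1/\delta)\})$.

In the batch setting, the learner can arrange that $v=1$. Suppose that each user $i$ has a distribution $\mathcal V_i$ on $[n]\times\{-1,1\}$, and that one comparator has margin $\gamma$ on the supports of all these distributions. Each user independently supplies $s$ independent examples. We run Algorithm 3 on one user after another, and let $f_i$ be the majority vote of the $s$ predictors used for user $i$.

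**Corollary 1.** *For each user $i$ and each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Pr_{(j,y)\sim\mathcal V_i}[f_i(j)\ne y]\le\frac{4\,(M_i+\ln(1/\delta))}s .$$
*Moreover, for every sample, $M_i\le20/\gamma^2$ holds with fewer than $\mathcal D_{\rm c}$ exceptions.*

**Proof.** We use the standard online-to-batch argument [21]. Let $\rho_t$ be the error probability of the $t$-th predictor for user $i$, and let $\chi_t$ be the indicator of a mistake in that round. Given the past,
$$\mathbb E\,e^{-\chi_t}=1-(1-1/e)\rho_t\le e^{-\rho_t/2}.$$
Thus $\mathbb E\exp\big(\sum_t(\rho_t/2-\chi_t)\big)\le1$. By Markov's inequality, $\sum_t\rho_t\le2(M_i+\ln(1/\delta))$ with probability at least $1-\delta$. The majority vote has error at most $(2/s)\sum_t\rho_t$. The second statement is Theorem 5. □

The comparison with the best kernel in [6, Section 5] therefore holds user by user in the realizable batch setting. The number of exceptions does not depend on $m$, and the learner knows who they are.

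## 6. Conclusions

For $m\ge n$, the total mistake bound of the log-determinant algorithm shows no cost for learning the features and no cost for doing so efficiently. Both costs appear when individual users are considered. If a bound must hold for all but a $\delta$ fraction of the users, unknown features add $\Theta(\ln(1/\delta))$ to the Perceptron bound. Under the noisy XOR assumption, a polynomial-time algorithm must instead multiply the Perceptron bound by this quantity, and the layered log-determinant learner is optimal.

Theorems 1–3 and 5 are unconditional and non-asymptotic. Theorem 4 fixes $\gamma$ and $\delta$ and lets the matrix grow. We do not know whether the full product remains necessary when $\delta$ is polynomially small in $m$.

## Appendix A. Proof of Lemma 1

We obtain strong convexity from the Hessian of the log-determinant, an approach also used by Awasthi et al. [22].

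For $\boldsymbol W\in\mathcal K$, let $\boldsymbol V=\boldsymbol W+\boldsymbol\Gamma^{-2}$. The diagonal entries of $\boldsymbol\Gamma^{-2}$ are at most one, so those of $\boldsymbol V$ are at most two. Up to an affine function, $R(\boldsymbol W)$ equals $-\ln\det\boldsymbol V$. Its second derivative in a symmetric direction $\boldsymbol X$ is therefore $\|\boldsymbol V^{-1/2}\boldsymbol X\boldsymbol V^{-1/2}\|_F^2$. For every entry $(u,v)$,
$$|\boldsymbol X_{u,v}|\le\sqrt{\boldsymbol V_{u,u}\boldsymbol V_{v,v}}\;\|\boldsymbol V^{-1/2}\boldsymbol X\boldsymbol V^{-1/2}\|_F ,$$
so the second derivative is at least $\boldsymbol X_{u,v}^2/4$. If $\boldsymbol W^*$ maximizes $F$ over $\mathcal K$, it follows that
$$F(\boldsymbol W)\le F(\boldsymbol W^*)-\tfrac18(\boldsymbol W-\boldsymbol W^*)_{u,v}^2\qquad\text{for all }\boldsymbol W\in\mathcal K.\tag{A1}$$
In particular, the approximate maximizer used by $\mathcal B$ is within $\eta/2$ of $\boldsymbol W^*$ in every entry.

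Suppose that $\mathcal B$ errs on $(i,j,y)$, and put $(u,v)=(i,m+j)$. Then $y\boldsymbol W^*_{u,v}\le\eta/2$. For any $\boldsymbol W\in\mathcal K$, write $z=|(\boldsymbol W-\boldsymbol W^*)_{u,v}|$. By (A1), the new objective satisfies
$$F(\boldsymbol W)+\eta y\boldsymbol W_{u,v}\le F(\boldsymbol W^*)+\frac{\eta^2}2+\eta z-\frac{z^2}8\le F(\boldsymbol W^*)+\frac52\eta^2 .$$

We have $0\le R(\boldsymbol W)\le\mathrm{Tr}(\boldsymbol{\Gamma W\Gamma})$ on $\mathcal K$, so the maximum of $F$ is initially zero. After $A$ mistakes, it is at most $\frac52\eta^2A=\gamma^2A/10$.

Now evaluate $F$ at the Gram matrix $\boldsymbol G\in\mathcal K$ of the rows of $\boldsymbol P$ and $\boldsymbol Q$. Its $\boldsymbol\Gamma$-trace norm is
$$D=\alpha_{\boldsymbol M}\mathrm{Tr}(\boldsymbol P^\top\boldsymbol M\boldsymbol P)+\alpha_{\boldsymbol N}\mathrm{Tr}(\boldsymbol Q^\top\boldsymbol N\boldsymbol Q).$$
Since $x\ge\gamma(1-h_\gamma(x))$ for every real $x$,
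$$\frac{\gamma^2}5\big(A-\mathrm{hloss}(\mathcal S)\big)-D\le F(\boldsymbol G)\le\frac{\gamma^2}{10}A .$$
Rearranging gives $A\le\kappa D+2\,\mathrm{hloss}(\mathcal S)$. □
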